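\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Single-Bit Distributed Resource Allocation: A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the convergence theorem of Doostmohammadian and Pequito (arXiv:2610.24431, Theorem~1) for resource allocation by exchange of gradient signs. That theorem cannot be proved as stated: its descent and excursion claims are both false on a network of three agents. We prove corrected statements for the same algorithm, costs and networks.

First, all three parts of the theorem hold, with a threshold no larger than the original, once the cost residual in the first two parts is replaced by an explicit Lyapunov function. The proof is short and elementary. It also shows that after $O(1/\tau)$ iterations with step-size $\tau$, the iterates have either stopped or entered an $O(\tau)$ neighborhood of the optimizer for good.

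Second, the original excursion bound is valid when the condition number $\mu/\nu$ is at most $4$. Beyond that it is valid with an extra factor $\frac12\sqrt{\mu/\nu}$, and this order of growth is necessary.

Third, a threshold for descent of the cost itself exists exactly on complete digraphs.
\end{abstract}

\begin{highlights}
\item A short Lyapunov proof of a corrected convergence theorem for single-bit allocation
\item Three-agent counterexamples to the original descent and excursion claims
\item The sharp order of dependence of the excursion bound on the condition number
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

In economic dispatch and related scheduling problems, networked agents divide a fixed demand so as to minimize their total cost. Laplacian-gradient methods~\cite{xiao,cherukuri} do this by exchanging marginal costs, and they meet the demand at all times. Doostmohammadian and Pequito~\cite{dp} study the variant in which only the sign of each marginal cost is sent. Their main theorem asserts that the cost decreases while the signs disagree and the gradient is large, that the gradient is large for a bounded number of iterations unless the dynamics stops, and that a small gradient implies near-optimality. We know of no other proof of this theorem, and of no earlier correction.

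Related dynamics appear in quantized averaging. There, finite-time agreement or cycling is established in~\cite{elchamie}, and continuous-time systems with sign measurements are treated in~\cite{wei}. The work closest to our argument concerns chip-firing~\cite{bls,bitar}, from which we borrow two ideas. The first is that a large pile of chips cannot grow and a small pile cannot become large; see the proofs of~\cite[Lemma~1]{kominers} and~\cite[Lemma~12]{levine}. The second is due to Bj\"orner, Lov\'asz and Shor~\cite{bls}, building on Tardos~\cite{tardos}: the duration of a game can be read off from the Laplacian pseudoinverse at a vertex that never fires (see~\cite[Section~4]{goldberg} for an account). We combine these ideas into one Lyapunov function, and prove everything that we use.

Our question is the following: \emph{how much of the theorem in~\cite{dp} is true, and how simply can that much be proved?} The contributions are these.
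\begin{enumerate}
\item \textbf{A short proof of a corrected theorem.} Theorem~\ref{thm_main} keeps the setting, the three-part form and the per-step drop of~\cite[Theorem~1]{dp}, but changes the Lyapunov function. For $\tau$ proportional to the accuracy $\varepsilon$, it gives $O(1/\varepsilon)$ iterations in place of the claimed $O(1/\varepsilon^2)$.
\item \textbf{Bounds in the original cost residual.} Theorem~\ref{thm_count} and Proposition~\ref{prop_descent} show what survives if the Lyapunov function is left unchanged.
\item \textbf{Counterexamples.} Parts~(i) and~(ii) of~\cite[Theorem~1]{dp} are false. We therefore do not prove the literal statement, and some correction is unavoidable.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec_def} gives the setting and two standard lemmas. Section~\ref{sec_dyn} recalls the algorithm and the claims made for it. The corrected results are in Section~\ref{sec_conv}, the counterexamples in Section~\ref{sec_counter}, and closing remarks in Section~\ref{sec_end}.

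\paragraph{Notation}
We write $\mb{1}$ for the all-ones vector, $\mb{e}_i$ for the $i$th unit vector, and $\Pi:=I-\frac1n\mb{1}\mb{1}^\top$ for the projection onto $\mb{1}^\perp$. Also $[t]_+:=\max\{t,0\}$, and $\sgn$ acts entrywise with $\sgn(0)=0$. For a function of the state, the argument $k$ means evaluation at the iterate $\mb{x}(k)$.

\section{Problem Formulation}\label{sec_def}

There are $n\ge2$ agents, and the problem is
\begin{align*}
\min_{\mb{x}\in\mc{S}_b}\;F(\mb{x}):=\sum_{i=1}^n f_i(x_i),\qquad
\mc{S}_b:=\{\mb{x}\in\mathbb{R}^n:\mb{1}^\top\mb{x}=b\}.
\end{align*}

\begin{ass}[Costs]\label{ass_cost}
Each $f_i$ is $C^2$, and $0<\nu\le f_i''\le\mu$ on $\mathbb{R}$.
\end{ass}

Let $\mb{x}^*$ be the unique solution, $\overline{F}:=F-F(\mb{x}^*)$ the cost residual, and $\xi:=\Pi\nabla F$ the centered gradient. Optimality gives $\nabla F(\mb{x}^*)\in\mathrm{span}(\mb{1})$.

\subsection{Network Model and Graph-Theoretic Preliminaries}

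Agent $i$ hears agent $j$ with weight $W_{ij}\ge0$, where $W_{ii}=0$. Put $d_i:=\sum_jW_{ij}$ and $d_{\max}:=\max_i d_i$. The Laplacian acts by $(L\mb{u})_i=\sum_jW_{ij}(u_i-u_j)$.

\begin{ass}[Network]\label{ass_graph}
The digraph is static, strongly connected and weight-balanced, the last meaning $\mb{1}^\top L=\mb{0}^\top$.
\end{ass}

As in~\cite{dp}, $\lambda_2$ is the least nonzero eigenvalue of $\frac12(L+L^\top)$, and $\sigma_L:=\|L\|_2$.

\begin{lem}[Laplacian pseudoinverse]\label{lem_L}
The pseudoinverse $L^\dagger$ satisfies $L^\dagger L=\Pi$ and $\|L^\dagger\|_2\le1/\lambda_2$. Moreover, $\lambda_2\le\sigma_L$ and $d_{\max}\le\frac{n-1}{n}\sigma_L$.
\end{lem}
\begin{proof}
By balance, $\mb{u}^\top L\mb{u}=\frac12\sum_{i,j}W_{ij}(u_i-u_j)^2$, which by connectivity vanishes only for constant $\mb{u}$. Hence
\[
\lambda_2\|\mb{u}\|_2^2\le\mb{u}^\top L\mb{u}\le\|\mb{u}\|_2\|L\mb{u}\|_2\qquad\text{for }\mb{u}\in\mb{1}^\perp .
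\]
So $\lambda_2\le\sigma_L$, and $L$ is a bijection of $\mb{1}^\perp$ whose inverse has norm at most $1/\lambda_2$. The map $L^\dagger$ is $\Pi$ followed by this inverse. Finally, $d_i=(\Pi\mb{e}_i)^\top L\,\Pi\mb{e}_i\le\sigma_L(1-\frac1n)$.
\end{proof}

\subsection{Convex Analysis Preliminaries}

Let $\mb{z}$ be the \emph{unconstrained} minimizer of $F$, and put $\mb{y}:=\mb{x}-\mb{z}$. Since $f_i'(z_i)=0$,
\begin{align}\label{eq_sign}
\sgn f_i'(x_i)=\sgn y_i,\qquad \nu|y_i|\le|f_i'(x_i)|\le\mu|y_i| .
\end{align}
On $\mc{S}_b$ the sum $s:=\mb{1}^\top\mb{y}=b-\mb{1}^\top\mb{z}$ is constant.

\begin{lem}[Error bounds]\label{lem_err}
If $\mb{x}\in\mc{S}_b$, then $\overline{F}(\mb{x})\le\|\xi(\mb{x})\|_2^2/(2\nu)$ and $\|\mb{x}-\mb{x}^*\|_2\le\|\xi(\mb{x})\|_2/\nu$.
\end{lem}
\begin{proof}
Let $t:=\|\mb{x}-\mb{x}^*\|_2$. As $\mb{x}-\mb{x}^*\in\mb{1}^\perp$, strong convexity at $\mb{x}^*$ and at $\mb{x}$ gives
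$\frac\nu2t^2\le\overline{F}(\mb{x})\le\|\xi(\mb{x})\|_2\,t-\frac\nu2t^2\le\|\xi(\mb{x})\|_2^2/(2\nu)$.
\end{proof}

\section{The Single-Bit Allocation Algorithm}\label{sec_dyn}

For a fixed step-size $\tau>0$, the algorithm of~\cite{dp} is
\begin{align}\label{eq_dyn}
\mb{x}(k+1)=\mb{x}(k)-\tau L\pmb{\phi}(k),\qquad \pmb{\phi}:=\sgn\nabla F=\sgn\mb{y}.
\end{align}
By balance it preserves $\mc{S}_b$. It fixes every point of
\[
\mc{I}:=\{\mb{x}\in\mc{S}_b:\pmb{\phi}(\mb{x})\in\mathrm{span}(\mb{1})\},
\]
and it is started in $\mc{S}_b\setminus\mc{I}$.

\paragraph{Relation to chip-firing}
Take an unweighted undirected graph and a state with no $y_i$ equal to zero. Then~\eqref{eq_dyn} says that each agent with $y_i>0$ passes $2\tau$ to every neighbor. This is the parallel chip-firing rule~\cite{bitar}.

\paragraph{The original claims}
Put $\eta:=\mu n^2\sigma_L^2\tau/(2\lambda_2)$. Under Assumptions~\ref{ass_cost}--\ref{ass_graph}, the three parts of~\cite[Theorem~1]{dp} assert the following.
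\begin{enumerate}
\item[(A)] If $\varepsilon\ge0$, $\mb{x}(k)\notin\mc{I}$ and $\|\nabla F(k)\|_1\ge\eta+\varepsilon$, then $\overline{F}(k+1)\le\overline{F}(k)-\lambda_2\tau\varepsilon/n$.
\item[(B)] If $\varepsilon>0$ and the trajectory never reaches $\mc{I}$, then $\|\nabla F(k)\|_1\ge\eta+\varepsilon$ for at most $K_\varepsilon:=\lceil n\overline{F}(0)/(\lambda_2\tau\varepsilon)\rceil$ values of $k$. Consequently, this inequality fails at some $k\le K_\varepsilon$.
\item[(C)] If $\|\nabla F(k)\|_1\le\eta+\varepsilon$, then, with $\gamma=(1+1/\sqrt n)(\eta+\varepsilon)$,
\begin{align}\label{eq_gap}
\|\xi(k)\|_2\le\gamma,\qquad \overline{F}(k)\le\frac{\gamma^2}{2\nu},\qquad \|\mb{x}(k)-\mb{x}^*\|_2\le\frac{\gamma}{\nu}.
\end{align}
\end{enumerate}
Section~\ref{sec_counter} refutes (A) and (B).

\section{Convergence Analysis}\label{sec_conv}

We first prove the corrected theorem, then return to the cost residual, and finally examine the steady-state gap. Assumptions~\ref{ass_cost}--\ref{ass_graph} are in force throughout.

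Put $r:=2\tau d_{\max}$ and $\eta_0:=\mu nr$. The threshold $\eta_0$ is at most the original one, because Lemma~\ref{lem_L} gives
\begin{align}\label{eq_eta}
\eta\;\ge\;\frac{\mu n^2\sigma_L\tau}{2}\;\ge\;\frac{\mu rn^3}{4(n-1)}\;=\;\eta_0+\mu r\,\frac{n(n-2)^2}{4(n-1)} .
\end{align}

The idea is that an agent with $|y_i|>r$ has never changed its sign, so its coordinate of $\mb{v}:=L^\dagger\mb{y}$ has always moved in the same direction. That coordinate is bounded, and so it serves as a clock that must run out. Define each agent's \emph{excess} $w_i$ and \emph{clock} $c_i$, and the Lyapunov function $V$, by
\begin{gather*}
w_i:=[\,|y_i|-r\,]_+,\qquad M:=\|\mb{w}+r\mb{1}\|_2,\qquad c_i:=M+\lambda_2\phi_iv_i,\\
V:=\mu\sum_{i=1}^n w_ic_i .
\end{gather*}

\begin{theorem}[Corrected convergence theorem]\label{thm_main}
Every trajectory of~\eqref{eq_dyn} in $\mc{S}_b$ has the following properties.
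\begin{enumerate}
\item[\emph{(i)}] \emph{(Monotone descent)} The sequence $V(k)$ is nonnegative and nonincreasing. If $\varepsilon\ge0$, $\mb{x}(k)\notin\mc{I}$ and $\|\nabla F(k)\|_1\ge\eta_0+\varepsilon$, then
\[
V(k+1)\le V(k)-\frac{\lambda_2\tau}{n}\,\varepsilon .
\]
\item[\emph{(ii)}] \emph{(Finite excursions)} For $\varepsilon>0$, at most $nV(0)/(\lambda_2\tau\varepsilon)$ iterations have both $\mb{x}(k)\notin\mc{I}$ and $\|\nabla F(k)\|_1\ge\eta_0+\varepsilon$. Moreover, for every
\[
k\;\ge\;T:=\frac{2nM(0)}{\lambda_2\tau},
\]
either $\mb{x}(k)\in\mc{I}$, or $\|\mb{y}(k)\|_\infty\le r$ and hence $\|\nabla F(k)\|_1\le\eta_0$.
\item[\emph{(iii)}] \emph{(Neighborhood bounds)} The bounds~\eqref{eq_gap} hold for every $\gamma\ge\|\nabla F(k)\|_1$. In particular, \emph{(C)} is true.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_L}, $\lambda_2|v_i|\le\|\mb{y}\|_2\le M$. Thus $0\le c_i\le2M$ and $V\ge0$.

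\smallskip\noindent\underline{Step~1: The excesses never grow.}
The increment $-\tau\sum_jW_{ij}(\phi_i-\phi_j)$ of $y_i$ has modulus at most $r$, and its product with $y_i$ is nonpositive. So $|y_i(k+1)|\le\max\{|y_i(k)|,r\}$, and therefore $w_i$ and $M$ are nonincreasing. Also, $w_i(k)>0$ implies $\phi_i(k+1)=\phi_i(k)=\pm1$.

\smallskip\noindent\underline{Step~2: The clocks run down.}
Applying $L^\dagger$ to~\eqref{eq_dyn} gives $\mb{v}(k+1)=\mb{v}(k)-\tau\Pi\pmb{\phi}(k)$. If $w_i(k)>0$, it follows that
\begin{align}\label{eq_drift}
(\phi_iv_i)(k+1)=(\phi_iv_i)(k)-\frac{\tau}{n}\sum_{j=1}^n\bigl(1-\phi_i(k)\phi_j(k)\bigr).
\end{align}
The summands lie in $\{0,1,2\}$, and they all vanish only if $\mb{x}(k)\in\mc{I}$. Hence
\begin{align}\label{eq_clock}
c_i(k+1)\le c_i(k)-\frac{\lambda_2\tau}{n}\qquad\text{if } w_i(k)>0\text{ and }\mb{x}(k)\notin\mc{I}.
\end{align}

\smallskip\noindent\underline{Step~3: Part~(i).}
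On $\mc{I}$ nothing moves. Off $\mc{I}$, Step~1 and~\eqref{eq_clock} give
\[
V(k+1)\le\mu\sum_iw_i(k)\,c_i(k+1)\le V(k)-\frac{\lambda_2\tau}{n}\,\mu\|\mb{w}(k)\|_1 ,
\]
and $\mu\|\mb{w}\|_1\ge\mu\|\mb{y}\|_1-\mu nr\ge\|\nabla F\|_1-\eta_0$ by~\eqref{eq_sign}.

\smallskip\noindent\underline{Step~4: Parts~(ii) and~(iii).}
Summing~(i) over $k$ gives the count. If $w_i(k)>0$ and $\mb{x}(k)\notin\mc{I}$, the same holds at all earlier times. Then~\eqref{eq_clock} gives $0\le c_i(k+1)\le2M(0)-(k+1)\lambda_2\tau/n$, so $k<T$. Part~(iii) is Lemma~\ref{lem_err} together with $\|\xi\|_2\le\|\nabla F\|_2\le\|\nabla F\|_1$.
\end{proof}

\begin{rem}[Iteration count]
Since $M(0)\le\|\mb{y}(0)\|_2+\sqrt n\,r$, we have $T=O(1/\tau)$ as $\tau\to0$ for a fixed problem, graph and initial state. This order is optimal, because no coordinate moves by more than $r$ in one step.
\end{rem}

\subsection{Bounds in terms of the cost residual}

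We now recover what we can of (A) and (B) with $\overline{F}$ in place of $V$. Theorem~\ref{thm_main} does not depend on this subsection.

\begin{prop}[Descent of the cost]\label{prop_descent}
Let $\omega:=\min_{i\ne j}W_{ij}$. If $\omega>0$, then \emph{(A)} holds with $\lambda_2$ replaced by $n\omega$, both in $\eta$ and in the drop. In particular, \emph{(A)} holds as stated on the complete graph with equal weights, where $\lambda_2=n\omega$. If $\omega=0$, no threshold on $\|\nabla F\|_1$ that depends only on $W,\tau,\mu,\nu$ guarantees $\overline{F}(k+1)\le\overline{F}(k)$.
\end{prop}
\begin{proof}
Off $\mc{I}$ we have
\[
\nabla F^\top L\pmb{\phi}=\sum_i|f_i'(x_i)|\sum_jW_{ij}(1-\phi_i\phi_j)\ge\omega\|\nabla F\|_1 .
\]
Smoothness then gives $\overline{F}(k+1)-\overline{F}(k)\le-\tau\omega\|\nabla F(k)\|_1+\frac\mu2n\sigma_L^2\tau^2$, which is the first claim.

Now let $W_{ij}=0$ with $i\ne j$. Take $F=\frac\mu2\|\mb{x}\|_2^2$, $\pmb{\psi}:=\mb{1}-2\mb{e}_j$, $\mb{x}(0):=\delta\pmb{\psi}+A\mb{e}_i$ with $\delta,A>0$, and $b:=\mb{1}^\top\mb{x}(0)$. Then $\pmb{\phi}(0)=\pmb{\psi}$, $(L\pmb{\psi})_i=0$ and $L\pmb{\psi}\ne\mb{0}$. Hence
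\[
\overline{F}(1)-\overline{F}(0)=\tfrac{\mu}{2}\tau^2\|L\pmb{\psi}\|_2^2-\mu\tau\delta\,\pmb{\psi}^\top L\pmb{\psi}.
\]
This is positive for small $\delta$, however large $A$ is.
\end{proof}

\begin{theorem}[Excursion bound in the cost residual]\label{thm_count}
Let $\varepsilon>0$, and suppose the trajectory never reaches $\mc{I}$. The number $N$ of iterations with $\|\nabla F(k)\|_1\ge\eta+\varepsilon$ satisfies
\[
N\le\Bigl\lceil C\,\frac{n\overline{F}(0)}{\lambda_2\tau\varepsilon}\Bigr\rceil,\qquad C:=\max\Bigl\{1,\tfrac12\sqrt{\mu/\nu}\Bigr\}.
\]
In particular, \emph{(B)} holds as stated whenever $\mu\le4\nu$.
\end{theorem}
\begin{proof}
Call these iterations \emph{excursions}. By Theorem~\ref{thm_main}(ii), $N$ is finite. We may assume $N\ge1$, and we let $k$ be the last excursion. Put $U:=\{i:w_i(k)>0\}$ and $m:=|U|$. Define $\mb{p}$ by $p_i:=x_i(k)$ for $i\in U$ and $p_i:=z_i$ otherwise, and set
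\[
a:=\|\mb{x}(0)-\mb{p}\|_2,\qquad \rho:=(n-1)r/\sqrt n .
\]

\smallskip\noindent\underline{Step~1: The optimal value.}
From time $T$ on, the entries of $\mb{y}$ lie in $[-r,r]$ and are neither all positive nor all negative. Thus $|s|\le(n-1)r$, and
\begin{align}\label{eq_opt}
F(\mb{x}^*)\le F\bigl(\mb{z}+\tfrac sn\mb{1}\bigr)\le F(\mb{z})+\tfrac\mu2\rho^2 .
\end{align}

\smallskip\noindent\underline{Step~2: The number of excursions.}
At an excursion, $\|\mb{y}\|_1>nr>|s|$ by~\eqref{eq_sign} and~\eqref{eq_eta}. So $m\ge1$, and both signs $\pm1$ occur at every excursion, which makes the sum in~\eqref{eq_drift} at least $2$. Adding~\eqref{eq_drift} over all times before $k$ gives $|v_i(k)-v_i(0)|\ge2\tau(N-1)/n$ for $i\in U$. By Lemma~\ref{lem_L},
\begin{align}\label{eq_N}
\frac{2\lambda_2\tau\sqrt m}{n}(N-1)\le\|\mb{x}(k)-\mb{x}(0)\|_2\le a+\sqrt{n-1}\,r<a+2\rho .
\end{align}

\smallskip\noindent\underline{Step~3: The initial residual.}
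The vector $\nabla F(\mb{p})$ equals $\nabla F(k)$ on $U$ and vanishes elsewhere. So~\eqref{eq_sign} and~\eqref{eq_eta} give
\begin{align*}
\sqrt m\,\|\nabla F(\mb{p})\|_2&\ge\eta+\varepsilon-\mu(n-m)r\\
&\ge\varepsilon+\mu r\Bigl(m+\frac{n(n-2)^2}{4(n-1)}\Bigr)\ge\varepsilon+\mu\sqrt m\,\rho .
\end{align*}
For $n=2$ the last inequality reads $m\ge\sqrt{m/2}$. For $n\ge3$ it follows from the AM--GM inequality and $n^2(n-2)^2-(n-1)^3=n(n-3)(n-1)^2+1>0$.

By Step~1 of the proof of Theorem~\ref{thm_main}, each $p_i$ lies between $z_i$ and $x_i(0)$. Hence $\nabla F(\mb{p})^\top(\mb{x}(0)-\mb{p})\ge0$, and strong convexity gives $F(\mb{x}(0))\ge F(\mb{p})+\frac\nu2a^2$. Smoothness gives
\[
F(\mb{z})\le F\bigl(\mb{p}-\nabla F(\mb{p})/\mu\bigr)\le F(\mb{p})-\|\nabla F(\mb{p})\|_2^2/(2\mu).
\]
Write $\delta:=\varepsilon/\sqrt m$. These bounds, \eqref{eq_opt} and the AM--GM inequality yield
\[
\overline{F}(0)\ge\frac\nu2a^2+\frac{(\delta+\mu\rho)^2}{2\mu}-\frac\mu2\rho^2
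\ge\delta\Bigl(\sqrt{\nu/\mu}\;a+\rho\Bigr)\ge\frac{\delta\,(a+2\rho)}{2C}.
\]
With~\eqref{eq_N}, this gives $N-1<Cn\overline{F}(0)/(\lambda_2\tau\varepsilon)$, as required.
\end{proof}

\subsection{Steady-state optimality gap}

Both~\cite[Theorem~1]{dp} and Theorem~\ref{thm_main} allow the trajectory to stop in $\mc{I}$. This alternative matters, since a point of $\mc{I}$ can be far from optimal.

\begin{prop}[Attainable accuracy]\label{prop_gap}
Let $\mb{x}(0)\in\mc{S}_b\setminus\mc{I}$. If $s=0$, then $\|\mb{x}(k)-\mb{x}^*\|_\infty\le r$ for all $k\ge T$. If $s\ne0$, then
\[
\|\mb{x}(k)-\mb{x}^*\|_\infty\ge\frac{\nu|s|}{n\mu}-r\qquad\text{for all }k .
\]
\end{prop}
\begin{proof}
If $s=0$, then $\mc{I}=\{\mb{z}\}=\{\mb{x}^*\}$ and Theorem~\ref{thm_main}(ii) applies. Otherwise assume $s>0$, the other case being symmetric, and write $\nabla F(\mb{x}^*)=\theta\mb{1}$. By~\eqref{eq_sign}, $\theta\ge\nu s/n$ and $x_i^*-z_i\ge\theta/\mu$ for every $i$. Some agent has $y_i(0)\le0$. It keeps $y_i\le r$ forever, because $y_i$ cannot increase while positive and never moves by more than $r$.
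\end{proof}

So reducing $\tau$ yields arbitrary accuracy exactly when $s=0$, that is, when the unconstrained minimizer already meets the demand. The unconditional accuracy guarantee in the abstract of~\cite{dp} needs this restriction.

\section{Counterexamples}\label{sec_counter}

\paragraph{Setup}
Both examples use $\tau=\mu=1$ and the directed three-cycle $W_{12}=W_{23}=W_{31}=1$. Here $L+L^\top=L^\top L=3\Pi$, so $\lambda_2=\frac32$, $\sigma_L^2=3$ and $\eta=9$. Both start with $\pmb{\phi}=(1,1,-1)$, for which $L\pmb{\phi}=(0,2,-2)$. Every agent then has an in- or out-neighbor of the opposite sign. Thus the initialization rule of~\cite[Algorithm~1]{dp} is met, for any box limits containing $\mb{x}(0)$.

\subsection{Failure of the Descent Claim}

Let $F=\frac12\|\mb{x}\|_2^2$, $b=10$ and $\mb{x}(0)=(10,\frac12,-\frac12)$. Then $\|\nabla F(0)\|_1=11>\eta$. Yet $\mb{x}(1)=(10,-\frac32,\frac32)$, so
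\[
\overline{F}(1)=\overline{F}(0)+2 .
\]
Thus (A) is false, even when $\mu=\nu$.

\begin{rem}[Where the original proof fails]
The proof in~\cite{dp} uses its Lemma~1(3) to obtain $\nabla F^\top L\pmb{\phi}\ge\lambda_2\nabla F^\top\Pi\pmb{\phi}$. In this example the two sides are $2$ and $23/2$. The eigenvalue bound for a quadratic form does not extend to two different vectors with matching signs. Separately, the excursion count in its Step~5 discards the iterations at which $\overline{F}$ may increase.
\end{rem}

\subsection{Failure of the Excursion Claim}

For an integer $q\ge37$, let $b=0$, $\varepsilon=9$, and
\[
F(\mb{x})=\frac{x_1^2}{2}+\frac{x_2^2+x_3^2}{2q^2},\qquad
\mb{x}(0)=\Bigl(18,\;2q+\tfrac12,\;-2q-\tfrac{37}{2}\Bigr).
\]
Then $\nu=q^{-2}$, $\mb{x}^*=\mb{0}$ and $\mc{I}=\{\mb{0}\}$. All increments are integers and $x_2(0)$ is not, so the trajectory never reaches $\mc{I}$. Since $|x_2(0)|,|x_3(0)|\le3q$, we have $\overline{F}(0)\le162+9=171$, and therefore
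\[
K_\varepsilon=\lceil 2\overline{F}(0)/9\rceil\le38 .
\]
On the other hand, $\mb{x}(k)=\mb{x}(0)-k(0,2,-2)$ for $0\le k\le q+1$. At each of these $q+2\ge39$ iterations, $\|\nabla F(k)\|_1\ge18=\eta+\varepsilon$. So both the count and the first-entry bound in (B) are false.

As $q=\sqrt{\mu/\nu}$ is arbitrarily large, no constant multiple of $K_\varepsilon$ is a valid bound. The factor $C$ in Theorem~\ref{thm_count} cannot be replaced by one that is $o(\sqrt{\mu/\nu})$.

\section{Conclusions and Future Work}\label{sec_end}

The cost residual is not a Lyapunov function for the single-bit dynamics on general networks, and the first two parts of~\cite[Theorem~1]{dp} are false as stated. The corrected theorem rests on two facts: an agent's excess never grows, and while that excess is positive its clock runs down until the signs agree.

We have not determined the largest condition number for which (B) holds unchanged, or the best dependence on $n$. Time-varying graphs are also left open: Step~1 of the proof of Theorem~\ref{thm_main} carries over when the degrees are bounded, but the clocks use a fixed pseudoinverse.

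\end{document}
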